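# Optimal Composition Bounds with Total Variation Distance as a Privacy Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rassouli and Gündüz proposed the average total variation distance $T(X;U)$ as a measure of what one release $U$ leaks about private data $X$. This paper asks how the leakage accumulates over several releases, each of which has been checked only on its own. It is shown that: i) any number of releases that are conditionally independent given $X$ jointly leak at most $5/4$ times the sum of their leakages, and $5/4$ is the best constant; ii) if mechanisms with positive budgets $\epsilon_1,\dots,\epsilon_k$ of sum $s\le 1$ are applied to $X$ adaptively, the worst-case joint leakage is exactly $1-(1-s)(1-s+\epsilon_k)$; iii) when $X$ is latent and the mechanisms act on correlated data $Y$, either a linear bound holds uniformly in the number of releases, or two releases with zero leakage can jointly leak. A test in linear algebra decides which case occurs.

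## I. Introduction

Personal data is seldom disclosed only once. The same record may be sent to a physician, an insurer and a research study, each time through a privacy mapping designed for that purpose. The receivers may later pool what they obtained, and a receiver may choose a new request after seeing the answer to an old one. A guarantee for a single release is therefore of limited use without a *composition bound*, which controls the joint leakage in terms of the individual ones.

Such bounds are known for several privacy measures. The optimal one for differential privacy is found in [2]. It is refined in [3] for mechanisms that also bound the total variation distance between the outputs of any two neighboring inputs. Mutual information and maximal leakage [4] are subadditive over conditionally independent releases, and their behavior under many repetitions is studied in [5].

The measure considered here depends on the prior. It is
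$$
T(X;U)\triangleq\sum_u p_U(u)\,\delta(p_{X|u},p_X)=\delta(p_{X,U},\,p_Xp_U), \tag{1}
$$
where $\delta(p,q)=\frac12\|p-q\|_1$. Rassouli and Gündüz [1] prove that $T$ satisfies the post-processing and linkage inequalities and bounds inference attacks, and they reduce its utility-privacy trade-off to a linear program. Their analysis concerns one release.

The closest earlier results are as follows. Polyanskiy and Wu [6, Sec. 7.8] point out that $T$, which is an $f$-information, is not subadditive. Conditions on $f$ for exact subadditivity are studied in [7], [8]. Ligett and Shenfeld [9] prove additive composition for a related notion, provided that each mechanism meets its budget under every posterior that earlier outputs can induce. A mechanism designed as in [1] is only guaranteed to meet its budget under the prior. For such mechanisms applied to $X$, a routine hybrid argument bounds the joint leakage by twice the sum of the budgets (Remark 2). To our knowledge, the size of the true worst case has not been investigated.

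We show that the factor 2 is unavoidable for adaptive releases, for which we find the worst case exactly. For independent releases the factor drops to $5/4$, however many there are. For two independent releases with equal budgets $\epsilon\le 1/8$, the worst case is exactly $\frac52\epsilon-2\epsilon^2$. We then characterize the sources in the latent-variable model of [1] that admit a linear composition bound.

**Notations.** All alphabets are finite. We write $[1:k]=\{1,\dots,k\}$, $u^k=(u_1,\dots,u_k)$ and $(t)^+=\max\{t,0\}$. The indicator of an event is $\mathbb 1\{\cdot\}$, and an empty product equals 1.

## II. System model and preliminaries

Let $X$ be the private data and $Y$ the available data, with $p_X$ and $p_Y$ strictly positive. A *mechanism* is a conditional pmf $W(u|y)$. Its leakage $T(W)$ is the value of $T(X;U)$ when $X-Y-U$ is a Markov chain and $p_{U|Y}=W$.

**Definition 1. (*Adaptive composition*)** An adaptive composition with budgets $\epsilon_1,\dots,\epsilon_k$ consists of a mechanism $W_i^h$ with $T(W_i^h)\le\epsilon_i$ for each $i\in[1:k]$ and each history $h=u^{i-1}$. The releases are generated by
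$$
p(u^k|x,y)=\prod_{i=1}^k W_i^{u^{i-1}}(u_i|y).
$$
Each $T(W_i^h)$ is evaluated under the original distribution $p_{X,Y}$.

**Definition 2. (*Independent composition*)** The composition is independent if no $W_i^h$ depends on $h$.

Throughout, $s\triangleq\sum_i\epsilon_i$. We first treat the *direct* case $Y=X$, to which the general case is reduced in Section IV. Let $\Psi_{\rm ind}(\epsilon_1,\dots,\epsilon_k)$ be the supremum of $T(X;U^k)$ over all direct sources and all independent compositions with the given budgets. Define $\Psi_{\rm ad}$ in the same way for adaptive compositions.

**Remark 1.** When $\mathcal Y=\{y_1,y_2\}$, which is the case solved in closed form in [1], we have $T(W)=T(X;Y)\,\delta\big(W(\cdot|y_1),W(\cdot|y_2)\big)$. The distance between the outputs of two fixed inputs is subadditive under adaptive composition [2], [3], so $T(X;U^k)\le s$. An excess over $s$ therefore requires at least three symbols.

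Consider the direct case, and define the reference distribution
$$
q(u^k)\triangleq\prod_{i=1}^k q_i(u_i|u^{i-1}),\qquad q_i(u|h)\triangleq\sum_x p_X(x)W_i^h(u|x).
$$
This would be the law of the releases if each mechanism were fed a fresh sample from $p_X$. Since $p_X>0$, a sequence with $q(u^k)=0$ never occurs and can be discarded.

For a function of $(x,u^k)$, let $\langle\cdot\rangle$ denote its average over $x\sim p_X$ with $u^k$ fixed. Let $\mathbb E_q$ denote its average over $u^k\sim q$ with $x$ fixed. Put
$$
L_i\triangleq\frac{W_i^{u^{i-1}}(u_i|x)}{q_i(u_i|u^{i-1})},\qquad d_i\triangleq(1-L_i)^+,\qquad e_i\triangleq(L_i-1)^+,\qquad g_i\triangleq\min\{L_i,1\},
$$
so that $g_i=1-d_i$ and $L_i=g_i+e_i$. The ratio $L_i$ has mean one in each of $x$ and $u_i$, that is, $\langle L_i\rangle=1$ and $\mathbb E_q[L_i|u^{i-1}]=1$. Hence
$$
r_i\triangleq\langle d_i\rangle=\langle e_i\rangle, \tag{2}
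$$
$$
\mathbb E_q[d_i|u^{i-1}]=\mathbb E_q[e_i|u^{i-1}]\quad\text{for every }x. \tag{3}
$$
From (1),
$$
\mathbb E_q[r_i|u^{i-1}]=T\big(W_i^{u^{i-1}}\big)\le\epsilon_i. \tag{4}
$$
Since $\prod_{i\in I}g_i\ge1-\sum_{i\in I}d_i$, it follows that
$$
\mathbb E_q\Big\langle\prod_{i\in I}g_i\Big\rangle\ge1-\sum_{i\in I}\epsilon_i\quad\text{for all } I\subseteq[1:k]. \tag{5}
$$
Finally, let
$$
\Lambda\triangleq\prod_iL_i,\qquad G\triangleq\prod_ig_i,\qquad G_{-j}\triangleq\prod_{i\ne j}g_i,\qquad \rho\triangleq\langle\Lambda\rangle,\qquad\sigma\triangleq\langle G\rangle .
$$

**Lemma 1.** In the direct case, every adaptive composition satisfies
$$
1-T(X;U^k)=\mathbb E_q\langle\min\{\Lambda,\rho\}\rangle\ge\mathbb E_q\big[\sigma\min\{1,\rho\}\big]. \tag{6}
$$

*Proof.* With respect to $p_Xq$, the pmfs $p_{X,U^k}$ and $p_Xp_{U^k}$ have densities $\Lambda$ and $\rho$, which gives the equality. The inequality follows from
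$$
\min\{\Lambda,\rho\}\ge\min\{\Lambda,1\}\min\{\rho,1\}\ge G\min\{\rho,1\}.\qquad\blacksquare
$$

**Remark 2.** By (5), $\delta(p_{X,U^k},p_Xq)\le1-\mathbb E_q\langle G\rangle\le s$. Marginalizing gives $\delta(p_{U^k},q)\le s$, and the triangle inequality gives $T(X;U^k)\le2s$. This is the routine bound mentioned in the introduction.

## III. The optimal composition bounds

In this section $Y=X$.

### A. Independent releases

**Theorem 1.** Let $U_1,\dots,U_k$ be conditionally independent given $X$, with $T(X;U_i)\le\epsilon_i$. Then
$$
T(X;U^k)\le s+\beta\Big(\frac12-\beta\Big),\qquad \beta\triangleq\min\Big\{\frac s2,\ s-\max_i\epsilon_i,\ \frac14\Big\}. \tag{7}
$$
In particular,
$$
T(X;U_1,\dots,U_k)\le\frac54\sum_{i=1}^kT(X;U_i). \tag{8}
$$
For every $k\ge2$, the constant $5/4$ is the smallest possible, even for ternary $X$.

*Proof.* Here $q$ is a product distribution, and $L_i$ depends only on $(x,u_i)$. Define the following nonnegative functions of $u^k$:
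$$
R\triangleq\sum_ir_i,\qquad N\triangleq\sum_i\langle d_iG_{-i}\rangle,\qquad C\triangleq\sum_i\langle e_iG_{-i}\rangle,\qquad D\triangleq(1-\sigma-C)^+ .
$$
We have
$$
\mathbb E_qR\le s,\qquad C\le R,\qquad \mathbb E_qC=\mathbb E_qN, \tag{9}
$$
where the first relation follows from (4), and the second from (2) and $G_{-i}\le1$. The third follows from (3) by averaging the $i$-th summand over $u_i$ first, since $G_{-i}$ does not involve $u_i$.

Fix $(x,u^k)$, and let $K$ be a sum of independent Bernoulli variables with means $d_1,\dots,d_k$. Then
$$
\Pr\{K\ge1\}=1-G,\qquad \Pr\{K=1\}=\sum_id_iG_{-i},\qquad \mathbb EK=\sum_id_i .
$$
Averaging the inequalities $\mathbb 1\{K\ge1\}\le K$ and $2\cdot\mathbb 1\{K\ge1\}\le K+\mathbb 1\{K=1\}$ over $K$ and $x$ yields
$$
1-\sigma\le R,\qquad 2(1-\sigma)\le R+N. \tag{10}
$$

Expanding $\Lambda=\prod_i(g_i+e_i)$ and dropping the terms with two or more factors $e_i$ gives $\rho\ge\sigma+C$. Hence $\min\{1,\rho\}\ge1-D$. With $B\triangleq\mathbb E_qD$, we obtain
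$$
T(X;U^k)\le\mathbb E_q[1-\sigma]+\mathbb E_q[\sigma D] \tag{11}
$$
$$
\le\mathbb E_q[1-\sigma]+B-B^2, \tag{12}
$$
where (11) follows from Lemma 1, and (12) from $\sigma\le1-D$ and Jensen's inequality.

Next, we bound the first term of (12). By (9) and (10), both $0$ and $1-\sigma-C$ are at most $R-C$. Thus $D\le R-C$, and so $B\le s-\mathbb E_qN$. Using (10) again,
$$
2\,\mathbb E_q[1-\sigma]\le s+\mathbb E_qN\le2s-B.
$$
Substituting in (12),
$$
T(X;U^k)\le s+B\Big(\frac12-B\Big). \tag{13}
$$

It remains to bound $B$. By (9) and (10), both $0$ and $2(1-\sigma-C)$ are at most $R+N-C$. Thus $2D\le R+N-C$, and (9) gives $B\le s/2$.

Moreover, for each $j$ we have $\sigma+C\ge\langle L_jG_{-j}\rangle$ and $\langle L_jG_{-j}\rangle\le\langle L_j\rangle=1$. Therefore $D\le1-\langle L_jG_{-j}\rangle$. Averaging over $u_j$ first and applying (5),
$$
B\le1-\mathbb E_q\langle G_{-j}\rangle\le s-\epsilon_j .
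$$
The function $t(\frac12-t)$ increases up to its maximum at $t=1/4$, so (13) implies (7). Taking $\epsilon_i=T(X;U_i)$ and using $\beta\le s/2$ gives (8).

To see that the constant is sharp, let $0<\epsilon<1/2$, and let $X$ take the values $-1,0,1$ with probabilities $\epsilon,1-2\epsilon,\epsilon$. For $i=1,2$, let $U_i=X$ if $X\ne0$, and let $U_i$ be a fresh fair sign otherwise. Let any other releases be constant. Then $T(X;U_1)=T(X;U_2)=\epsilon$.

The pair $(U_1,U_2)$ takes each of its two agreeing values with probability $(1+2\epsilon)/4$, and each disagreeing value with probability $(1-2\epsilon)/4$. Its conditional law is at distance $\epsilon$ from this pmf when $X=0$, and at distance $(3-2\epsilon)/4$ otherwise. Hence
$$
T(X;U_1,U_2)=(1-2\epsilon)\epsilon+2\epsilon\cdot\frac{3-2\epsilon}4=\frac52\epsilon-3\epsilon^2. \tag{14}
$$
The ratio of (14) to $2\epsilon$ tends to $5/4$ as $\epsilon\to0$. $\blacksquare$

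**Remark 3.** In the example, the symbol $X=0$ contributes nothing to either individual leakage, because its posterior probability equals its prior. Yet a disagreement between the two releases proves that $X=0$. This is the source of the excess.

**Remark 4.** For $k=2$, (7) gives
$$
T(X;U_1,U_2)\le T(X;U_1)+\tfrac32\,T(X;U_2).
$$
Thus, whatever conditionally independent side information the adversary holds, a new release adds at most $3/2$ times its own leakage.

This is tight to first order for every ratio of the budgets. Let $0<\epsilon_2\le\epsilon_1<1/2$, take $\epsilon=\epsilon_1$ in the example, and erase $U_2$ with probability $1-\epsilon_2/\epsilon_1$. The individual leakages are then $\epsilon_1$ and $\epsilon_2$, and the joint leakage is $\epsilon_1+\frac32\epsilon_2-3\epsilon_1\epsilon_2$.

**Remark 5.** Let $X_1,\dots,X_k$ be arbitrarily correlated records, and let $U_i$ be produced from $X_i$ alone with independent randomness. Since $T(X^k;U_i)=T(X_i;U_i)$, (8) gives
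$$
T(X^k;U^k)\le\frac54\sum_iT(X_i;U_i).
$$
A whole database can therefore be protected using only the marginal distributions of its records.

For two releases, the second-order term can also be determined. The proof is given in Appendix A.

**Theorem 2.** Let $\psi(t)\triangleq t/4-t^2/2$ for $0\le t\le1/4$, and $\psi(t)\triangleq1/32$ for $t>1/4$. Then $\Psi_{\rm ind}(\epsilon_1,\epsilon_2)\le s+\psi(s)$, and
$$
\Psi_{\rm ind}(\epsilon,\epsilon)=\frac52\epsilon-2\epsilon^2,\qquad0\le\epsilon\le\frac18. \tag{15}
$$
Consequently, the supremum of $T(X;U_1,U_2)-T(X;U_1)-T(X;U_2)$ over all Markov chains $U_1-X-U_2$ is $1/32$.

### B. Adaptive releases

In the adaptive case, the worst case has a closed form for all positive budgets and any number of releases.

**Theorem 3.** For $\epsilon_1,\dots,\epsilon_k>0$,
$$
\Psi_{\rm ad}(\epsilon_1,\dots,\epsilon_k)=\begin{cases}1-(1-s)(1-s+\epsilon_k),&s\le1,\\ 1,&s>1.\end{cases} \tag{16}
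$$
The right-hand side remains an upper bound if some budgets are zero.

*Proof.* For the upper bound, assume $s\le1$. Define
$$
\alpha\triangleq\langle G_{-k}\rangle,\qquad\tau\triangleq\langle G_{-k}L_k\rangle .
$$
Then $\alpha$ depends only on $u^{k-1}$, and $\mathbb E_q[\tau|u^{k-1}]=\alpha$. We also have $\tau\le\rho$ and $\tau\le\langle L_k\rangle=1$, so Lemma 1 gives
$$
1-T(X;U^k)\ge\mathbb E_q[\sigma\tau].
$$
From (2),
$$
\alpha-\sigma=\langle G_{-k}d_k\rangle\le r_k,\qquad\tau-\sigma=\langle G_{-k}e_k\rangle\le r_k. \tag{17}
$$
We claim that
$$
\sigma\tau\ge\alpha(\tau-r_k). \tag{18}
$$
If $\tau\ge\alpha$, the second inequality in (17) gives $\sigma\tau\ge\alpha\sigma\ge\alpha(\tau-r_k)$. If $\tau<\alpha$, the first gives $\sigma\tau\ge(\alpha-r_k)\tau\ge\alpha\tau-\alpha r_k$. This proves (18).

Averaging (18) over $u_k$, and using (4) and $\sigma\tau\ge0$, we get
$$
\mathbb E_q[\sigma\tau|u^{k-1}]\ge\alpha(\alpha-\epsilon_k)^+.
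$$
The right-hand side is convex and nondecreasing in $\alpha\ge0$, and $\mathbb E_q\alpha\ge1-s+\epsilon_k$ by (5). Jensen's inequality now gives $1-T(X;U^k)\ge(1-s+\epsilon_k)(1-s)$.

For the lower bound, choose $0<\epsilon_i'<\epsilon_i$ with $s'\triangleq\sum_i\epsilon_i'\le1$. Let $X=(J,S)$, where $\Pr\{J=i\}=\epsilon_i'$ for $i\in[1:k]$ and $J=0$ with the remaining probability. Let $S$ be uniform on $[1:\ell]$ and independent of $J$.

The $i$-th mechanism outputs $V_i=S$ if $J=i$, and a fresh uniform element $V_i$ of $[1:\ell]$ otherwise. Given the history $v^{k-1}$, the last mechanism also outputs the flag
$$
A\triangleq\mathbb 1\{1\le J\le k-1\text{ and }S=v_J\}.
$$

We first check the budgets. The output $V_i$ is uniform, and it remains uniform given $X$ unless $J=i$. Hence it leaks at most $\epsilon_i'$. For any fixed history, $A=1$ has probability at most $1/\ell$ under the prior. Replacing $A$ by $0$ thus moves each of the two pmfs on the right of (1) by at most $1/\ell$. So the last mechanism leaks at most $\epsilon_k'+2/\ell$, which is below $\epsilon_k$ for large $\ell$.

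In the actual interaction, $V_J=S$ whenever $J\ge1$, so $A=\mathbb 1\{1\le J\le k-1\}$. Therefore the event
$$
\{J\ge1,\ V_J=S\}\cup\{J=0,\ A=0\}
$$
has probability one under $p_{X,U^k}$. Under $p_Xp_{U^k}$, its probability is at most $1/\ell+(1-s')(1-s'+\epsilon_k')$. Hence
$$
T(X;U^k)\ge1-(1-s')(1-s'+\epsilon_k')-\frac1\ell .
$$
Let $\ell\to\infty$. Then let $\epsilon_i'\to\epsilon_i$ if $s\le1$, or take $\epsilon_i'=\epsilon_i/s$ if $s>1$. $\blacksquare$

**Remark 6.** Letting $\epsilon_k\to0$ in (16) gives $2s-s^2$ for $s\le1$. The best constant for adaptive composition is therefore 2, already for two releases.

The bound $2s-s^2$ also holds when the budgets themselves are chosen adaptively, provided that $\sum_iT(W_i^{u^{i-1}})\le s\le1$ along every history. Indeed, the equality in (4) then gives $\mathbb E_q\sigma\ge1-s$. Since $\min\{1,\rho\}\ge\sigma$, Lemma 1 gives $1-T(X;U^k)\ge\mathbb E_q[\sigma^2]\ge(1-s)^2$.

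**Remark 7.** Mutual information has no counterpart of Theorem 3 when budgets are checked only under the prior. Let $X=(J,S)$, with $J$ uniform on $[1:\ell]$ and $S$ an independent string of $\lfloor\epsilon\ell\rfloor$ fair bits. The first mechanism reveals $J$ with probability $\epsilon/\log_2\ell$ and erases it otherwise. After an erasure, the second mechanism is constant. After the output $j$, it returns $S$ if $J=j$ and fresh fair bits otherwise.

Each of these mechanisms leaks at most $\epsilon$ bits under the prior. However, $I(X;U_1,U_2)\ge\epsilon\lfloor\epsilon\ell\rfloor/\log_2\ell$, which is unbounded in $\ell$.

## IV. Composition with latent private data

We return to a general pair $(X,Y)$, assumed dependent to exclude a trivial case. The linkage inequality [1, Theorem 3] gives $T(X;U^k)\le T(Y;U^k)$. So the upper bounds of Section III protect every latent variable if the budgets are imposed on the leakage about $Y$. The trade-off in [1], however, constrains only the leakage about $X$. Whether such budgets compose depends on the source.

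For $f:\mathcal Y\to\mathbb R$, define
$$
\|f\|_X\triangleq\mathbb E\big|\mathbb E[f(Y)|X]-\mathbb Ef(Y)\big|,\qquad\mathcal F\triangleq\{f:\|f\|_X=0\}.
$$
From (1),
$$
T(W)=\frac12\sum_u\|W(u|\cdot)\|_X. \tag{19}
$$
Hence $W$ has zero leakage if and only if every $W(u|\cdot)$ lies in $\mathcal F$. The vector space $\mathcal F$ is spanned by the constants and the solutions of $\mathbb E[f(Y)|X]=0$, so its dimension is $|\mathcal Y|-\operatorname{rank}(\mathbf P_{X|Y})+1$.

Call $y$ and $y'$ equivalent if $f(y)=f(y')$ for all $f\in\mathcal F$, and let $Z$ be the equivalence class of $Y$. The classes can be read from any basis of $\mathcal F$. Put
$$
\|f\|_Z\triangleq\mathbb E\big|f(Y)-\mathbb E[f(Y)|Z]\big| .
$$

**Theorem 4.** The following statements are equivalent.

i) $X$ and $Z$ are independent.

ii) Every independent composition of two mechanisms with zero leakage has zero leakage.

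iii) There is a finite $c$, depending only on $p_{X,Y}$, such that $T(X;U^k)\le cs$ for all $k$ and all adaptive compositions.

When they hold, the ratio $\|f\|_X/\|f\|_Z$ has a positive minimum $\lambda_-$ and a finite maximum $\lambda_+$ over $f\notin\mathcal F$. With $\kappa\triangleq\lambda_+/\lambda_-$,
$$
T(X;U^k)\le\begin{cases}\frac54\kappa s&\text{for independent compositions},\\[2pt] 2|\mathcal Z|\kappa s&\text{for adaptive compositions.}\end{cases} \tag{20}
$$

The proof is given in Appendix B. The equivalence of i) and ii) parallels the classical theory of ancillary statistics [10], in which two ancillaries need not be jointly ancillary. The main content of Theorem 4 is that this is the only obstruction to a linear bound uniform in $k$.

**Remark 8.** If $\mathbf P_{X|Y}$ has full column rank, then $Z$ is constant and (20) applies. This covers almost every source with $|\mathcal Y|\le|\mathcal X|$.

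If $|\mathcal Y|>|\mathcal X|\ge2$, then $Z$ is not constant. Condition i) then requires a nontrivial event $\{Y\in\mathcal A\}$ to be independent of $X$. For each of the finitely many sets $\mathcal A$, this is a nontrivial polynomial condition on $p_{X,Y}$, so it fails for almost every source.

Information about $Y$ can be released with zero leakage exactly when the columns of $\mathbf P_{X|Y}$ are linearly dependent [11]. Hence almost every source has exactly one of two properties: positive utility under perfect privacy, or a linear composition bound.

**Remark 9.** The linear dependence on $\kappa$ in (20) is necessary. Let $Y=(Y_1,Y_2)$ be uniform on $\{-1,1\}^2$. According to an independent coin, let $X=Y$ with probability $\theta\in(0,1)$ and $X=Y_1Y_2$ otherwise. Then $Z$ is constant, $\lambda_-=\theta$ (attained by $f=y_1$) and $\lambda_+=1$ (attained by $f=y_1y_2$). The releases $U_i=Y_i$ leak $\theta/2$ each, while
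$$
T(X;U_1,U_2)=\tfrac34\theta+\tfrac12(1-\theta)\ge\tfrac12=\tfrac12\kappa s.
$$

## V. Numerical results

Table I evaluates the formulas for two releases with equal budgets $\epsilon$ in the direct case. The binary column refers to a uniform bit that is revealed twice, independently, with probability $2\epsilon$ each time and erased otherwise. This erasure mechanism attains the optimal trade-off in [1, Theorem 1].

**Table I.** Joint leakage of two releases.

| $\epsilon$ | Sum $2\epsilon$ | Binary $2\epsilon-2\epsilon^2$ | Ternary (14) | $\Psi_{\rm ind}=\frac52\epsilon-2\epsilon^2$ | $\Psi_{\rm ad}=3\epsilon-2\epsilon^2$ |
|---|---|---|---|---|---|
| 0.01 | 0.02 | 0.0198 | 0.0247 | 0.0248 | 0.0298 |
| 0.05 | 0.10 | 0.0950 | 0.1175 | 0.1200 | 0.1450 |
| 0.10 | 0.20 | 0.1800 | 0.2200 | 0.2300 | 0.2800 |

At small budgets, three symbols already come close to the worst case for independent releases.

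## VI. Conclusions

Total variation leakage composes under budgets that are checked only against the prior. For mechanisms applied to the private data, i) independent releases cost a sharp factor of $5/4$ over the sum of the budgets, and ii) adaptive releases obey the exact formula (16). For latent private data, iii) a linear bound exists if and only if $Z$ is independent of $X$.

The function $\Psi_{\rm ind}$ is not determined here for every vector of budgets. For a total budget $s\le1/2$, Theorem 1 and (22) place its supremum over all $k$ and all divisions of $s$ between $\frac54s-\frac12s^2$ and $\frac54s-\frac14s^2$. Our extremal examples use two active releases, and the best constant for $k\ge3$ equal budgets remains open.

## Appendix A. Proof of Theorem 2

We use the notation of the proof of Theorem 1 with $k=2$. Let
$$
m\triangleq\langle d_1d_2\rangle,\qquad n_i\triangleq r_i-m,\qquad b_1\triangleq\langle e_1d_2\rangle,\qquad b_2\triangleq\langle d_1e_2\rangle .
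$$
Then $m\ge0$, $n_i\ge0$ and $0\le b_i\le r_i$. Furthermore,
$$
N=n_1+n_2,\qquad1-\sigma=N+m=R-m,\qquad C=R-b_1-b_2 .
$$
Thus $D=(b_1+b_2-m)^+$, and (11) becomes
$$
T(X;U_1,U_2)\le\mathbb E_qR+\mathbb E_q[\sigma D-m].
$$

Let $\mu_i\triangleq\max\{\frac34-r_i,\frac14\}$, which depends only on $u_i$. By (3), $m-b_1$ has mean zero over $u_1$ for each $u_2$, and $m-b_2$ has mean zero over $u_2$ for each $u_1$. Therefore $\mathbb E_q[\sigma D-m]=\mathbb E_qF$, where
$$
F\triangleq\sigma(b_1+b_2-m)^+-m+\mu_2(m-b_1)+\mu_1(m-b_2). \tag{21}
$$

**Proposition 1.** For every $(u_1,u_2)$, we have $F\le\psi(R)$.

*Proof.* Note that $\psi(R)=\max_{0\le t\le R}(t/4-t^2/2)\ge0$. Fix $r_1,r_2,m$, which also fixes $\sigma,\mu_1,\mu_2$. Then (21) is convex in $(b_1,b_2)$, so it suffices to check the corners of $[0,r_1]\times[0,r_2]$.

At $(0,0)$, we have $F=(\mu_1+\mu_2-1)m$. If $R\le1/2$, then $\mu_i=\frac34-r_i$, and $m\le R/2$ gives
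$$
F=\Big(\frac12-R\Big)m\le \frac R4-\frac{R^2}2\le\psi(R).
$$
If $R>1/2$, then either $\mu_1+\mu_2=\frac32-R$, or one of the $\mu_i$ equals $1/4$ while the other is at most $3/4$. In both cases $F\le0$.

At $(r_1,0)$, using $\sigma=1-r_2-n_1$ and $\mu_2\ge\frac34-r_2$,
$$
F=(\sigma-\mu_2)n_1-(1-\mu_1)m\le\Big(\frac14-n_1\Big)n_1\le\psi(R).
$$
The corner $(0,r_2)$ is symmetric.

At $(r_1,r_2)$, using $\mu_i\ge\frac34-n_i-m$,
$$
\begin{aligned}
F&=\sigma(1-\sigma)-m-\mu_2n_1-\mu_1n_2\\
&\le\frac N4-(N+m)^2+2n_1n_2+mN\\
&\le\frac N4-\frac{N^2}2\le\psi(R),
\end{aligned}
$$
where the last line follows from $2n_1n_2\le N^2/2$ and $N\le R$. $\blacksquare$

Since $\psi$ is concave and nondecreasing, and $\mathbb E_qR\le s$, Proposition 1 and Jensen's inequality give $T(X;U_1,U_2)\le s+\psi(s)$.

For the lower bound, fix $0<s<1$. Let $X=0$ with probability $1-s$, and let $X$ be uniform on $\mathcal U\triangleq\{-1,1\}\times[1:\ell]$ otherwise. We call the first coordinate the sign. Both releases use the following mechanism, independently.

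- If $X=0$, the output is uniform on $\mathcal U$.
- If $X\ne0$, the output is $X$ with probability $1/2$. Otherwise it is uniform on the $\ell$ elements with the sign of $X$.

Each $q_i$ is uniform, and $L_i=1$ for $x=0$. For $x\ne0$, the ratio $L_i$ equals $0$ if the signs of $x$ and $u_i$ differ, $\ell+1$ if $u_i=x$, and $1$ otherwise. By (4), $T(X;U_i)=s/2$.

We split $\mathbb E_q\langle\min\{\Lambda,\rho\}\rangle$ into three parts.

1. The signs of $u_1$ and $u_2$ differ, which has $q$-probability $1/2$. Here $\Lambda=\mathbb 1\{x=0\}$ and $\rho=1-s$, so the contribution is $(1-s)^2/2$.
2. The signs agree and $x\notin\{u_1,u_2\}$. Here $\Lambda\le1$, and $\Lambda=0$ when $x$ has the opposite sign. The contribution is at most $(1-s/2)/2$.
3. The signs agree and $x\in\{u_1,u_2\}$. For fixed $(u_1,u_2)$, these values of $x$ have probability at most $s/\ell$. The contribution is at most $(s/\ell)\,\mathbb E_q\rho=s/\ell$.

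The equality in (6) therefore gives
$$
T(X;U_1,U_2)\ge\frac54s-\frac12s^2-\frac s\ell. \tag{22}
$$
Taking $s=2\epsilon\le1/4$ and $\ell\to\infty$ proves (15), the case $\epsilon=0$ being covered by the upper bound. The excess $1/32$ is approached at $s=1/4$. $\blacksquare$

## Appendix B. Proof of Theorem 4

Statement iii) implies ii) by taking $k=2$ and $s=0$.

Assume ii), and let $f_1,f_2\in\mathcal F$ take values in $[0,1]$. By (19), the binary mechanisms $W_i(1|y)=f_i(y)$ have zero leakage. Their independent composition outputs $(1,1)$ with probability $f_1(y)f_2(y)$, so ii) and (19) give $f_1f_2\in\mathcal F$. Since $\mathcal F$ is a vector space containing the constants, shifting and scaling show that it is closed under all products.

Fix a class $z$. For each other class $z'$, some member of $\mathcal F$ takes different values on $z$ and $z'$. After an affine change, it equals 1 on $z$ and 0 on $z'$. The product of these functions over $z'\ne z$ is the indicator of $z$, which therefore lies in $\mathcal F$. This means that $\Pr\{Z=z|X=x\}$ does not depend on $x$, which proves i).

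Assume i). Then every function of $Z$ lies in $\mathcal F$. Conversely, every member of $\mathcal F$ is a function of $Z$ by definition. The seminorms $\|\cdot\|_X$ and $\|\cdot\|_Z$ thus have the same null space $\mathcal F$. They induce norms on the finite-dimensional space $\mathbb R^{\mathcal Y}/\mathcal F$, which is nonzero because $X$ and $Y$ are dependent. Hence $0<\lambda_-\le\lambda_+<\infty$.

Let $T_z(W)$ be the leakage of $W$ for the direct source with distribution $p_{Y|z}$. From (1),
$$
\sum_zp_Z(z)T_z(W)=\frac12\sum_u\|W(u|\cdot)\|_Z .
$$
Comparing with (19), every mechanism satisfies
$$
\lambda_-\sum_zp_Z(z)T_z(W)\le T(W)\le\lambda_+\sum_zp_Z(z)T_z(W). \tag{23}
$$

Let $\overline W$ denote the composed mechanism from $Y$ to $U^k$. For an independent composition,
$$
T(\overline W)\le\lambda_+\sum_zp_Z(z)T_z(\overline W)\le\frac54\lambda_+\sum_i\sum_zp_Z(z)T_z(W_i)\le\frac54\kappa s,
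$$
where the middle inequality is Theorem 1 applied to each source $p_{Y|z}$, and the other two follow from (23).

For an adaptive composition, (23) gives
$$
T_z(W_i^h)\le\frac{\epsilon_i}{\lambda_-p_Z(z)}\quad\text{for all }z,\ i,\ h.
$$
By Remark 2, $p_Z(z)T_z(\overline W)\le2s/\lambda_-$ for each $z$. Summing over $z$ and using (23) gives $T(\overline W)\le2|\mathcal Z|\kappa s$. This proves (20), and hence iii). $\blacksquare$

## References

[1] B. Rassouli and D. Gündüz, "Optimal utility-privacy trade-off with total variation distance as a privacy measure," *IEEE Transactions on Information Forensics and Security*, vol. 15, pp. 594–603, 2020. arXiv:1801.02505.

[2] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," arXiv:1311.0776.

[3] E. Ghazi and I. Issa, "Total variation meets differential privacy," arXiv:2311.01553.

[4] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," arXiv:1807.07878.

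[5] B. Wu, A. B. Wagner, I. Issa, and G. E. Suh, "Strong asymptotic composition theorems for mutual information measures," arXiv:2005.06033.

[6] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[7] H. Abin, M. Zinati, A. Gohari, M. H. Yassaee, and M. M. Mojahedian, "A class of subadditive information measures and their applications," arXiv:2601.15639.

[8] H. Abin and A. Gohari, "On the subadditivity of mutual $f$-information," arXiv:2610.21231.

[9] K. Ligett and M. Shenfeld, "A necessary and sufficient stability notion for adaptive generalization," arXiv:1906.00930.

[10] D. Basu, "The family of ancillary statistics," *Sankhyā*, vol. 21, pp. 247–256, 1959.

[11] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500.
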